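# A short proof of the second order expansion for elliptical multivariate regular variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a non-singular elliptical vector whose radial variable has a tail of Hall's type, Kim (2024) obtained second order expansions of the tail of the norm and of the conditional law of the direction, the latter uniformly over Borel sets. This paper gives a shorter proof under the same assumptions. Both expansions come from one identity for a bounded test function: the constant function gives the first, and a centered indicator gives the second. No quotient or product of expansions has to be computed. The argument extends to any nonzero random vector with a finite moment of order $\alpha+\gamma$, scaled by an independent variable of Hall's type with first and second order exponents $\alpha$ and $\gamma$. The multivariate $t$-distribution serves as an example.

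**Keywords:** multivariate regular variation, second order expansion, spectral measure, elliptical distribution, Breiman's lemma

## 1. Introduction

The spectral measure of a regularly varying random vector describes the directions in which extreme observations occur (cf. Resnick, 2008). For heavy-tailed elliptical distributions it is determined by the tail exponent and the dispersion matrix (cf. Hult and Lindskog, 2002), which makes these distributions convenient for inference on extremes (cf. Klüppelberg *et al.*, 2007). Such inference uses observations above a finite threshold, whose directions follow the spectral measure only approximately. The leading term of the discrepancy governs the asymptotic bias.

Kim (2024, Theorem 2) identified this term, uniformly over Borel sets, for non-singular elliptical distributions whose radial variable satisfies the condition of Hall (1982). That is the only earlier proof of the full statement known to us. It expands a ratio of two radial tails, integrates, and multiplies by a further expansion to obtain the tail of the norm. It then expands a second quotient to obtain the law of the direction.

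This paper proves the same theorem without these computations. We integrate the radial tail as it stands, with no normalization, and we center the indicator of a set under the spectral measure before dividing by the exceedance probability. Centering removes the first order term exactly, so the denominator is needed only to first order. The ingredients are familiar. Conditioning on the lighter factor of a product is the method of Breiman (1965) and is also Kim's first step, while centering a numerator is the usual way to treat a ratio estimator. Our contribution is the shorter proof that results from combining them.

Section 2 fixes the notation and recalls related work on products. Section 3 contains the theorem, its proof and some consequences.

## 2. Preliminary

### 2.1. Elliptical vectors and their spectral measure

Let $d\ge2$, let $|\cdot|$ be the Euclidean norm, and let $\mathcal S^{d-1}$ be the Borel $\sigma$-field of the unit sphere $\mathbb S^{d-1}\subset\mathbb R^d$. For a finite signed measure $m$ on $\mathbb S^{d-1}$ and a bounded measurable function $f$, write $m(f)=\int f\,dm$. The indicator of a set $A$ is $\mathrm I_A$, and that of an event is $\mathrm I(\cdot)$.

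We consider
$$
\mathbf X=V\Sigma^{1/2}\mathbf W, \tag{2.1}
$$
where $\Sigma$ is symmetric and positive definite, $\mathbf W$ is uniform on $\mathbb S^{d-1}$, and $V$ is a positive random variable independent of $\mathbf W$. With $Y=|\Sigma^{1/2}\mathbf W|$, the radius and direction of $\mathbf X$ are
$$
R=|\mathbf X|=VY,\qquad \mathbf S=\mathbf X/R=\Sigma^{1/2}\mathbf W/Y .
$$
Thus $(Y,\mathbf S)$ is independent of $V$, and $0<Y\le b$, where $b^2$ is the largest eigenvalue of $\Sigma$.

If the tail of $V$ is regularly varying with exponent $-\alpha<0$, then $\mathbf X$ is multivariate regularly varying with spectral measure
$$
\Lambda(A)=\frac{\mathrm E\{Y^\alpha \mathrm I_A(\mathbf S)\}}{\mathrm E\{Y^\alpha\}},\qquad A\in\mathcal S^{d-1} \tag{2.2}
$$
(cf. Hult and Lindskog, 2002). Below, (2.2) serves only as the definition of the probability measure $\Lambda$. Convergence to $\Lambda$ is part of what is proved.

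### 2.2. The second order behavior of products

Hall's condition on $V$ requires that, for some $\alpha,\gamma,a_1>0$ and $a_2\in\mathbb R$,
$$
\bar F_V(x):=\mathrm P(V>x)=a_1x^{-\alpha}\{1+a_2x^{-\gamma}+o(x^{-\gamma})\}\quad\text{as }x\to\infty. \tag{2.3}
$$
Breiman's lemma gives the first order relation $\mathrm P(VY>x)\sim \mathrm E\{Y^\alpha\}\bar F_V(x)$. Hua and Joe (2011) studied second order refinements for scale mixtures. Hashorva *et al.* (2014, Theorem 2.1) gave a second order version of the lemma for a factor with values in $(0,1)$. When $a_2\neq0$, their result yields part (i) of Theorem 1 below after $Y$ is rescaled. It concerns one product at a time, and so does not state the uniformity in part (ii). None of these results is used in our proof.

## 3. Main result

Under (2.1) and (2.3), we have $\mathrm P(R>1/t)>0$ for all $t>0$. In the notation of Kim (2024), put
$$
\Lambda_t(A)=\mathrm P(\mathbf S\in A\mid R>1/t),\qquad
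\Lambda_{(\gamma)}(A)=\frac{\mathrm E\{Y^{\alpha+\gamma}\mathrm I_A(\mathbf S)\}}{\mathrm E\{Y^{\alpha+\gamma}\}},
$$
$$
\rho=\frac{\mathrm E\{Y^{\alpha+\gamma}\}}{\mathrm E\{Y^\alpha\}},\qquad c_1=a_1\mathrm E\{Y^\alpha\},\qquad c_2=a_2\rho,\qquad \Gamma=c_2\{\Lambda_{(\gamma)}-\Lambda\}.
$$

**Theorem 1** (Kim, 2024, Theorem 2)**.** *Let $\mathbf X$ be as in (2.1), with $\Sigma$ symmetric and positive definite, and let $V$ satisfy (2.3). Then, as $t\to0$,*

*(i) $\mathrm P(|\mathbf X|>1/t)=c_1t^\alpha\{1+c_2t^\gamma+o(t^\gamma)\}$;*

*(ii) $\Lambda_t(A)-\Lambda(A)=t^\gamma\,\Gamma(A)+o(t^\gamma)$, uniformly in $A\in\mathcal S^{d-1}$.*

**Proof:** Write (2.3) as $\bar F_V(1/u)=a_1u^\alpha\{1+a_2u^\gamma+u^\gamma\varepsilon(u)\}$ for $u>0$, where $\varepsilon(u)\to0$ as $u\to0$. Let $f$ be measurable with $|f|\le1$. Conditioning on $\mathbf W$ and substituting $u=tY$ gives
$$
\mathrm E\{f(\mathbf S)\,\mathrm I(R>1/t)\}
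=\mathrm E\Big\{f(\mathbf S)\,\bar F_V\Big(\frac1{tY}\Big)\Big\}
=c_1t^\alpha\big\{\Lambda(f)+c_2t^\gamma\Lambda_{(\gamma)}(f)+t^\gamma r_t(f)\big\}, \tag{3.1}
$$
where $r_t(f)=\mathrm E\{f(\mathbf S)Y^{\alpha+\gamma}\varepsilon(tY)\}/\mathrm E\{Y^\alpha\}$. Since $Y\le b$,
$$
|r_t(f)|\le\rho\sup_{0<u\le bt}|\varepsilon(u)|\to0,\quad\text{uniformly in }f. \tag{3.2}
$$
The choice $f=1$ gives (i).

Now choose $f=\mathrm I_A-\Lambda(A)$. Then $\Lambda(f)=0$, $c_2\Lambda_{(\gamma)}(f)=\Gamma(A)$, and the left side of (3.1) is $\mathrm P(R>1/t)\{\Lambda_t(A)-\Lambda(A)\}$. Hence
$$
\frac{\Lambda_t(A)-\Lambda(A)}{t^\gamma}=\frac{c_1t^\alpha}{\mathrm P(R>1/t)}\,\{\Gamma(A)+r_t(f)\}. \tag{3.3}
$$
The fraction on the right does not depend on $A$ and tends to $1$ by (i). Since $|\Gamma(A)|\le|c_2|$, (ii) follows from (3.2). $\square$

The statements on bias in Kim (2024, Corollary 1 and Remark 1) also follow quickly.

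**Corollary 1.** *Under the assumptions of Theorem 1, let $f$ be a bounded measurable function on $\mathbb S^{d-1}$ and put $A_f(y)=\{\mathbf s:f(\mathbf s)>y\}$. Then*

*(i) $t^{-\gamma}\{\Lambda_t(A_f(y))-\Lambda(A_f(y))\}\to\Gamma(A_f(y))$ as $t\to0$, uniformly in $y\in\mathbb R$;*

*(ii) we have*
$$
\lim_{t\to0}\frac{\Lambda_t(f)-\Lambda(f)}{t^\gamma}=\int_{-\infty}^\infty\Gamma(A_f(y))\,dy=\Gamma(f),
$$
*and this equals $a_2\rho\,\Lambda_{(\gamma)}(f)$ when $\Lambda(f)=0$.*

**Proof:** Part (i) is a special case of Theorem 1(ii). Let $|f|\le M$, and let $m$ be a finite signed measure of total mass zero. Then $m(A_f(y))=0$ for $|y|>M$, and Fubini's theorem gives
$$
\int_{-M}^{M}m(A_f(y))\,dy=m(f+M)=m(f).
$$
Apply this to $m=\Lambda_t-\Lambda$ and to $m=\Gamma$, and integrate (i) over $[-M,M]$. The last assertion follows from the definition of $\Gamma$. $\square$

**Remark 1.** Compared with the proof in Kim (2024), the argument for Theorem 1 dispenses with:

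- the expansion of $\bar F_V(1/(tY))/\bar F_V(1/t)$, and the later multiplication by $\bar F_V(1/t)$;
- the positive lower bound on $Y$ and the bounded convergence theorem;
- the auxiliary signed measure $h$ used there;
- the expansion of the reciprocal of the denominator, and the algebra that reduces the resulting coefficient to $\Gamma$.

The relations (3.1) and (3.3) are exact, and (3.2) is the only estimate of a remainder.

**Remark 2.** Theorem 1 remains true for $\mathbf X=V\boldsymbol\Theta$, where $V$ satisfies (2.3) and $\boldsymbol\Theta$ is any almost surely nonzero random vector, independent of $V$, with $\mathrm E\{|\boldsymbol\Theta|^{\alpha+\gamma}\}<\infty$. Here $Y=|\boldsymbol\Theta|$ and $\mathbf S=\boldsymbol\Theta/Y$, and we condition on $\boldsymbol\Theta$. Only (3.2) needs a substitute.

The function $\varepsilon$ is bounded on some interval $(0,\delta]$. For $u>\delta$, its definition and $0\le\bar F_V\le1$ give
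$$
|\varepsilon(u)|\le a_1^{-1}\delta^{-\alpha-\gamma}+\delta^{-\gamma}+|a_2|.
$$
So $\varepsilon$ is bounded on $(0,\infty)$, and dominated convergence yields
$$
\sup_{|f|\le1}|r_t(f)|\le \frac{\mathrm E\{Y^{\alpha+\gamma}|\varepsilon(tY)|\}}{\mathrm E\{Y^\alpha\}}\to0 .
$$
This is the second order analogue of the known fact that Breiman's lemma needs only $\mathrm E\{Y^\alpha\}<\infty$ when the tail of $V$ is asymptotic to a power (cf. Jessen and Mikosch, 2006; Denisov and Zwart, 2007).

**Remark 3.** Let $\mathbf Z$ be standard normal in $\mathbb R^d$, and let $U$ be an independent $\chi^2$ variable with $\nu>0$ degrees of freedom. The multivariate $t$ vector $\Sigma^{1/2}\mathbf Z/\sqrt{U/\nu}$ has the form (2.1) with $\mathbf W=\mathbf Z/|\mathbf Z|$ and $V=|\mathbf Z|/\sqrt{U/\nu}$. Since $V^2/d$ has the $F$-distribution with $d$ and $\nu$ degrees of freedom, the density of $V$ is
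$$
\frac{2\nu^{\nu/2}\,v^{d-1}(\nu+v^2)^{-(d+\nu)/2}}{\mathrm{Beta}(d/2,\nu/2)}
=\frac{2\nu^{\nu/2}\,v^{-\nu-1}}{\mathrm{Beta}(d/2,\nu/2)}\Big\{1-\frac{\nu(d+\nu)}{2v^2}+O(v^{-4})\Big\}\quad\text{as }v\to\infty.
$$
Integration over $(x,\infty)$ gives (2.3) with
$$
\alpha=\nu,\qquad\gamma=2,\qquad a_1=\frac{2\nu^{\nu/2-1}}{\mathrm{Beta}(d/2,\nu/2)},\qquad a_2=-\frac{\nu^2(d+\nu)}{2(\nu+2)},
$$
and with $\varepsilon(u)=O(u^2)$ as $u\to0$. By (3.1)–(3.3), the remainder in Theorem 1(ii) is then $O(t^4)$, uniformly in $A$.

These values of $a_1$ and $a_2$ differ from those printed in Kim (2024, Remark 2), where $V^2$ is assigned the $F$-distribution with $1$ and $\nu$ degrees of freedom and $a_2$ is positive. For $d=2$, our values can be checked against the exact tail $\bar F_V(x)=(1+x^2/\nu)^{-\nu/2}$. The discrepancy does not affect Theorem 1.
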